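# Optimizing Targeting Policies with Constraints at a Rate Independent of the Number of Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that personalizes its marketing under volume and similarity constraints solves a linear program with one block of variables per customer. The primal-dual hybrid gradient method (PDHG) converges linearly on these programs. We ask how its rate depends on the number of customers $n$, for arbitrary instances whose profits and constraint levels are randomly perturbed. With primal step $\eta\le n$ and small dual step $\tau$, restarted PDHG resolves every customer's action in order $n/\eta+1/\tau$ iterations, up to a logarithmic factor. A single budget constraint already requires this many. Under the standard step-size condition, the best attainable count is therefore about $\sqrt n$. However, our guarantee does not require that condition. With constant steps that violate it by a factor of order $n$, PDHG converges globally, without restarts, at a linear rate independent of $n$. It then resolves every customer's action in $O(\log n)$ iterations. The bounds are polynomial in the numbers of actions and constraints, and contain no condition number.

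***Keywords***: Targeting, personalization, linear programming, PDHG, step sizes, smoothed analysis

## 1 Introduction

Firms choose marketing actions for millions of customers at a time, subject to rules that link these choices. *Volume* constraints bound how much of an action a segment receives. *Similarity* constraints bound how differently two segments are treated. Lu, Simester and Zhu (2023) write this task as a linear program, called Individual Personalization with Constraints (IPwC). They solve it with PDLP, a restarted version of PDHG.

They support the scalability of this approach with two theorems. One iteration takes time linear in the size of the constraint matrix, and $O(\log(1/\varepsilon))$ iterations bring the iterate within $\varepsilon$ of an optimum. The second bound hides a constant that depends on the instance. There is good reason to expect it to grow with the number of customers $n$. In a large population, some customers who should receive different actions differ in profitability by only about $1/n$, and the algorithm must tell them apart.

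This raises a basic question. *If the firm keeps its actions and constraints but adds customers, must PDHG take more iterations?*

We show that the answer depends on the step sizes, and we provide three results.

The first is that PDHG can converge at a rate that does not depend on $n$ at all. Standard analyses require the product of the primal step $\eta$ and the dual step $\tau$ to be bounded by a constant, in the per-customer units used below. We prove global convergence with $\eta=n$ and constant $\tau$. A long primal step sends almost every customer to a vertex of the feasible set, where small changes in the dual variables have no effect. The few customers who still respond are too few to destabilize the iteration.

The second result covers the whole range $1\le\eta\le n$. With restarts, order $n/\eta+1/\tau$ iterations suffice, up to a logarithmic factor.

The third is a matching lower bound for a problem with one budget constraint. It holds for every restart rule and every step-size schedule. In particular, constant steps that obey the standard condition need order $\sqrt n$ iterations, while the long steps need $O(\log n)$.

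Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the convergence guarantees, which are proved in the Appendix. Section 5 proves the lower bound, Section 6 compares step-size choices, and Section 7 concludes.

## 2 Related Literature

### 2.1 Large-Scale Targeting and Allocation

Our model and question come from Lu, Simester and Zhu (2023). For similar programs, Basu et al. (2020) add a ridge penalty and apply gradient methods to the smoothed dual. In that setting, Ramanath et al. (2022) observe that most customer-level projections land on vertices, and use this to make projections cheaper. We use the same phenomenon to prove stability, and we solve the unpenalized program. Li and Ye (2022) exploit smoothness and quadratic growth of the expected dual function in online allocation, under distributional assumptions.

For a fixed number of coupling constraints, linear-time algorithms of a different kind have long been known (Megiddo 1984, Zemel 1984). Our results concern the iteration count of PDHG, and we do not claim a faster running time than all other methods.

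### 2.2 PDHG Optimization Methods

Chambolle and Pock (2011) prove convergence when the product of the step sizes and the squared operator norm is below one. Li and Yan (2022) raise the threshold to $4/3$, and Banert et al. (2023) show that it cannot be raised further in general. The linesearch of Malitsky and Pock (2018) and the adaptive heuristic in PDLP (Applegate et al. 2021) accept longer steps after a test along the latest displacement. Those papers do not show that much longer steps will be accepted.

Applegate et al. (2023) obtain linear convergence from sharpness and restarts, and Lu and Yang (2022) obtain it for the last iterate from an error bound. We follow both templates, using the quadratic form of He and Yuan (2012). The difficulty here is that this form is indefinite. Recent refinements express the rate through level-set geometry (Xiong and Freund 2026), or through the smallest singular value of the active columns relative to the norm of the whole matrix (Liu, Lu and Ge 2026). They keep the standard step-size condition.

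### 2.3 Probabilistic Analysis

The closest guarantee is due to Xiong (2025). For sub-Gaussian programs with $N$ variables and $m$ constraints, restarted PDHG finds the optimal basis in $\tilde O(N^{2.5}m^{0.5})$ iterations, and then needs $O(\sqrt{Nm}\log(1/\varepsilon))$ more. Anagnostides and Sandholm (2024) give polynomial bounds for perturbed matrix games. Both papers randomize the matrix, which would destroy the structure of a targeting problem. We use smoothed analysis (Spielman and Teng 2004) but leave the matrix fixed.

Two of our ingredients adapt known ideas. The bound on reduced costs is an isolation argument, as in Beier and Vöcking (2006). The growth bound is a quantitative form of Alexandrov's theorem that convex functions are twice differentiable almost everywhere.

## 3 Constraints and Problem Setup

### 3.1 Problem Setup

There are $n$ customers, $J\ge2$ actions (one of which may be the null action), and $L\ge1$ coupling constraints. Customer $i$ receives a probability vector $x_i\in\mathbb R^J$. Let $X$ be the product of the $n$ probability simplices. The firm solves

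$$\max_{x\in X}\ \frac1n\sum_{i=1}^n p_i\cdot x_i\qquad\text{s.t.}\qquad \mathcal Ax:=\frac1n\sum_{i=1}^nA_ix_i\le b. \tag{1}$$

The matrices $A_i\in\mathbb R^{L\times J}$ are arbitrary, scaled to have spectral norm at most one. Given prices $y\in Y=\mathbb R^L_+$, customer $i$ has net profits $q_i(y)=p_i-A_i^Ty$. The Lagrangian and the dual function are

$$\mathcal L(x,y)=b\cdot y+\frac1n\sum_iq_i(y)\cdot x_i,\qquad D(y)=\max_{x\in X}\mathcal L(x,y).$$

We write $|\cdot|$ for the Euclidean norm, and put $\|x\|_1=\frac1n\sum_i|x_i|$ and $\|x\|_2^2=\frac1n\sum_i|x_i|^2$. When the saddle point $z^*=(x^*,y^*)$ is unique, the error of $z=(x,y)$ is

$$E(z)=\|x-x^*\|_1+|y-y^*|.$$

If $E(z)\le\varepsilon/n$, then every coordinate of $z$ is within $\varepsilon$ of its optimal value.

### 3.2 Interpretation of the Constraints

With $K$ segments, the Volume I, Volume II, Similarity I and Similarity II constraints of IPwC give $L=O(K^2J)$ rows of (1). If their coefficients are bounded and each segment holds a fixed share of the customers, the scaling of the $A_i$ does not depend on $n$.

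Our formulation differs from IPwC in two ways. First, each customer receives one action, as in the application of Lu, Simester and Zhu. Permitted combinations can be listed as separate actions. Second, we enforce this targeting constraint by projection, whereas they dualize it. Our analysis needs this choice, because it keeps $L$ independent of $n$. The projection costs $O(J\log J)$ per customer.

### 3.3 The Perturbation Model

Fix $\sigma\in(0,1]$. Take any matrices $A_i$ as above, any $\bar p_i\in[0,1]^J$, and any $\bar b$ for which (1) is feasible. Draw independently

$$p_i^j\sim\bar p_i^j+\text{Uniform}[0,\sigma],\qquad b_l\sim\bar b_l+\text{Uniform}[\sigma,2\sigma].$$

The first perturbation represents idiosyncratic variation in profits. The second relaxes each constraint by a generic amount. For a failure probability $\delta\in(0,1)$, set

$$\kappa=\frac{1000\,J^2L^2}{\sigma^2\delta}.$$

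This number depends neither on $n$ nor on the matrices.

## 4 Algorithm and Theoretical Guarantees

One PDHG step for (1) is

$$x_i^{t+1}=\text{proj}\big(x_i^t+\eta\,q_i(y^t)\big),\qquad y^{t+1}=\big[y^t+\tau\big(\mathcal A(2x^{t+1}-x^t)-b\big)\big]^+, \tag{2}$$

where proj is the projection onto the simplex. If (1) is written with sums instead of averages, the same iteration has step sizes $\eta$ and $\tau/n$.

The standard condition is $\eta\tau\|\mathcal A\|^2<4/3$, where $\|\mathcal A\|\le 1$ is the operator norm with respect to $\|\cdot\|_2$. A volume constraint on a fixed share of the customers keeps $\|\mathcal A\|$ bounded away from zero, so the condition forces $\eta\tau=O(1)$. We instead allow

$$1\le\eta\le n,\qquad 0<\tau\le\kappa^{-3},\qquad\text{and write}\quad\alpha=\min\{\eta/n,\ \tau\}. \tag{3}$$

**Theorem 1.** *With probability at least $1-\delta$, the saddle point is unique and the following holds. For all step sizes in (3) and all starting points with $x^0\in X$ and $y^0=0$, the iterates (2) satisfy*

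$$E(z^t)\le\kappa^{10}\alpha^{-1}\exp(-\alpha^2t/\kappa^{17}).$$

*In particular, $\eta=n$ and $\tau=\kappa^{-3}$ give $E(z^t)\le\kappa^{13}\exp(-t/\kappa^{23})$, whatever the number of customers.*

Restarts improve the dependence on $\alpha$. The *two-loop algorithm* fixes $T_0=\lceil\kappa^{17}/\alpha\rceil$. Each outer iteration takes $T_0+1$ steps of (2) from the current point $z^0$, and then restarts from the average of $z^2,\dots,z^{T_0+1}$.

**Theorem 2.** *On the same event, and for the same step sizes and starting points, the $k$-th restart point ($k\ge1$) has error at most $\kappa\tau^{-1/2}2^{-k/2}$. The two-loop algorithm therefore reaches error $\varepsilon\le1$ in*

$$O\Big(\kappa^{17}\Big(\frac n\eta+\frac1\tau\Big)\log\frac{\kappa}{\tau\varepsilon}\Big)$$

*steps.*

To see why long steps are stable, call the gap between the two largest entries of $q_i(y)$ the *margin* $m_i(y)$. A customer whose margin exceeds $2/\eta$ is sent to the best action in one step, from any starting position. When prices move slowly, only a fraction of order $1/\eta$ of the customers move. Restricted to them, $\mathcal A$ has squared norm of order $1/\eta$, so $\eta$ cancels from the stability condition. When prices move quickly, more customers switch, but their number is controlled by the price change. A Lyapunov function that remembers the previous step absorbs this effect.

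The rate comes from an error bound whose constant does not depend on $n$. The Appendix proves both parts.

## 5 Application to a Budget Constraint

Consider one promotion and a null action, where at most a fraction $b$ of the customers may be promoted. In our model this is $J=2$, $L=1$ and $A_i=(1,0)$, so $\|\mathcal A\|=1$. Take $\bar p_i=(3/4,0)$, $\bar b=0$ and $\sigma=1/4$. The incremental profits $d_i=p_i^1-p_i^2$ then lie in $[1/2,1]$, and $b$ is uniform on $[1/4,1/2]$.

A *PDHG run* starts from $y^0=0$ and a policy that treats all customers alike. Step $t$ applies (2), with any step sizes $\eta_t,\tau_t>0$, to any convex combination of earlier points. The output is a convex combination of the points generated. These choices may depend on the entire instance. The definition covers averaging, restarts, Halpern anchoring, and adaptive step sizes and primal weights.

**Theorem 3.** *Let $n\ge8$ and $0<\varepsilon\le1/16$. Each of the following holds with probability at least $1-\delta$.*

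*(a) Every PDHG run whose output has error at most $\varepsilon$ satisfies $\sum_t\eta_t\ge\delta/(8\varepsilon+4/n)$ and $\sum_t\tau_t\ge1/8$.*

*(b) Every PDHG run whose output is within $1/4$ of $z^*$ in each coordinate satisfies $\sum_t\eta_t\ge\delta n/4$ and $\sum_t\tau_t\ge1/8$.*

*Proof.* Write $\xi_i=x_i^1$ and $H=\sum_t\eta_t$. A step replaces $\xi_i$ by the projection of $\xi_i+\eta_t(d_i-y)/2$ onto $[0,1]$, and it raises $y$ by at most $2\tau_t$. By induction and convexity, the output satisfies

$$|\xi_i-\xi_{i'}|\le\tfrac12H\,|d_i-d_{i'}|,\qquad y\le2\textstyle\sum_t\tau_t.$$

Order the customers so that $d_1>\dots>d_n$, and let $m=\lfloor nb\rfloor+1$. Almost surely, the optimum promotes the customers $i<m$, excludes the customers $i>m$, and has $y^*=d_m\ge1/2$. In both cases the output has $y\ge1/4$, which gives the bound on $\sum_t\tau_t$.

For an integer $1\le k\le n/4$, let $w_k=d_{m-k}-d_{m+k}$. Given the profits, each value of $m$ has probability at most $4/n$. Each gap $d_i-d_{i+1}$ contributes to $w_k$ for at most $2k$ values of $m$, and the gaps sum to at most $1/2$. Thus $\mathbb Ew_k\le4k/n$, and $w_k\le4k/(\delta n)$ with probability at least $1-\delta$.

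For $1\le l\le k$, the errors in $\xi_{m-l}$ and $\xi_{m+l}$ sum to at least $1-Hw_k/2$. Take $k=\lceil2n\varepsilon\rceil$ in (a) and $k=1$ in (b). In each case the accuracy requirement forces $1-Hw_k/2\le1/2$. Hence $H\ge1/w_k\ge\delta n/(4k)$. ∎

This problem also shows that the product $\eta\tau$ cannot exceed order $n$. Near the optimum, with all other customers at their optimal actions, (2) acts on the errors in $(\xi_m,y)$ through the matrix

$$\begin{pmatrix}1&-\eta/2\\ \tau/n&1-\eta\tau/n\end{pmatrix}.$$

Up to scaling, this is the example of Banert et al. (2023). It has an eigenvalue below $-1$ when $\eta\tau>8n/3$.

## 6 Implications for Scalability

With constant steps, Theorem 3(b) requires at least $\max\{\delta n/(4\eta),\,1/(8\tau)\}$ iterations. For fixed $J$, $L$, $\sigma$ and $\delta$, Theorem 2 is therefore tight up to its logarithmic factor throughout the range (3). Table 1 lists three cases.

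**Table 1. Iterations Needed to Bring Every Coordinate Within 1/4 of the Optimum**

| Constant step sizes | Necessary (budget problem) | Sufficient (any perturbed instance) |
|---|---|---|
| $\eta$ and $\tau$ independent of $n$ | $\Omega(n)$ | $O(n\log n)$ |
| Best pair under the standard condition | $\Omega(\sqrt n)$ | $O(\sqrt n\log n)$ |
| $\eta=n$ and $\tau=\kappa^{-3}$ | – | $O(\log n)$ |

Notes. The first upper bound assumes (3). The second uses $\eta=\sqrt n$ and $\tau=1/(2\sqrt n)$, with $n\ge\kappa^6$. The third needs no restarts.

The separation remains if the firm cares only about the average error. For $1/n\le\varepsilon\le1/16$, Theorem 3(a) shows that constant steps under the standard condition need $\Omega(\varepsilon^{-1/2})$ iterations. The long steps need $O(\log(1/\varepsilon))$.

Long steps are also necessary for adaptive schemes. By Theorem 3(b), if a run resolves every customer in $T$ steps, the product of its average step sizes is at least $\delta n/(32T^2)$.

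## 7 Conclusion

Under the standard step-size condition, PDHG slows down as a targeting problem gains customers, and neither restarts nor the choice of a constant primal weight can prevent this. A primal step proportional to the number of customers removes the slowdown without changing the update rule.

The results have limits. They are smoothed guarantees, and do not cover every unperturbed instance. We have not optimized the powers of $\kappa$, which are far too large to predict running times, and we report no experiments. It remains open to find the true dependence on the number of segments, and to determine whether PDLP's adaptive rule finds steps of the required size.

## Appendix

We use the following facts throughout: $\kappa\ge1000$; the simplex has diameter $\sqrt2$; $|\mathcal Ax|\le\|x\|_1$; each entry of $q_i(y)$ is 1-Lipschitz in $y$; and each margin $m_i(y)$ is 2-Lipschitz.

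### A.1 Regularity of Perturbed Instances

Let $N(y,u)=\#\{i:m_i(y)\le u\}$ and $\ell=1/(\kappa n)$. Let $B_i$ be the support of $x_i^*$, and let $C$ be the set of coupling constraints that bind at $x^*$.

**Definition 1.** An instance is *regular* if its saddle point is unique, $|y^*|\le\kappa$, and the following hold, where $\Delta=|y-y^*|$.

- **(R1)** $N(y,u)\le\kappa\big(1+nu+\log(1+n\Delta)\big)$ for all $y\in Y$ and $u\ge0$.
- **(R2)** $D(y)-D(y^*)\ge\Delta\min\{\Delta,1\}/\kappa$ for all $y\in Y$.
- **(R3)** $y_l^*\ge\ell$ for $l\in C$, and $\max_kq_i^k(y^*)-q_i^j(y^*)\ge\ell$ for all $i$ and all $j\notin B_i$.

**Theorem 4.** *The perturbed instance is regular with probability at least $1-\delta$.*

*Proof.* Add slack variables to (1). A feasible point with fewer than $n+L$ positive variables forces $b$ into one of finitely many proper affine subspaces. So for almost every $b$ all vertices are nondegenerate, and the dual solution is unique for every $p$. Given such a $b$, the primal solution is unique for almost every $p$, and the unique pair is strictly complementary.

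Profits lie in $[0,2]$. Evaluating $\mathcal L$ at a policy feasible for $\bar b$ gives $D(y)\ge\sigma\sum_ly_l$. Since $D(y^*)\le D(0)\le2$, we have $|y^*|\le2/\sigma\le\kappa$. We show that each of (R1)–(R3) fails with probability at most $\delta/3$.

*Condition (R3).* Fix $b$ as above. Let $g(p)$ be either $y_l^*$ or the shortfall $\max_kq_i^k(y^*)-q_i^j(y^*)$. In the first case, let $d=(A_i^Te_l)_{i\le n}$. In the second, let $d$ be minus the unit vector of coordinate $(i,j)$. If $g(p)>0$, then

$$g(p+td)=g(p)+t\qquad\text{for all }t\ge0,$$

because $(x^*,y^*+te_l)$, respectively $(x^*,y^*)$, is a saddle point for $p+td$.

The set $\{0<g<\ell\}$ thus meets each line $p+\mathbb Rd$ within a parameter interval of length $\ell$. On each chord of the cube from which $p$ is drawn, it has no more measure than the set of $p$ for which $p+\ell d$ leaves the cube. Its probability is therefore at most $\ell\sum_{i,j}|d_i^j|/\sigma$. Summing over all choices of $g$ gives at most $\ell nJ(L+1)/\sigma\le\delta/3$.

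*Condition (R2).* Fix $p$ and all coordinates of $b$ except $b_l$. Let $f(\beta)$ be the optimal value when $b_l=\beta$. On $[\bar b_l,\infty)$ this function is concave and nondecreasing, with values in $[0,2]$. The measure $\mu=-f''$, restricted to $(\bar b_l+\sigma/2,\infty)$, therefore has mass at most $4/\sigma$.

The Hardy–Littlewood inequality (Rudin 1987, Theorem 7.4) states that the points $\beta$ with $\mu((\beta-h,\beta+h))>2\lambda h$ for some $h>0$ have Lebesgue measure at most $3\mu(\mathbb R)/\lambda$. Take $\lambda=36L/(\sigma^2\delta)$. Then $b_l$ is such a point with probability at most $\delta/(3L)$. Otherwise $f$ is differentiable at $b_l$, with derivative $y_l^*$, and

$$f(b_l+h)\ge D(y^*)+hy_l^*-\lambda h^2\qquad\text{for }|h|\le\sigma/2.$$

Weak duality gives $f(b_l+h)\le D(y)+hy_l$. Hence $D(y)-D(y^*)\ge h(y_l^*-y_l)-\lambda h^2$.

Suppose this holds for every $l$. Choose $l$ with $c=|y_l-y_l^*|\ge\Delta/\sqrt L$, and choose $h$ of the appropriate sign with $|h|=\min\{c,1\}/(2\lambda)$. Then

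$$D(y)-D(y^*)\ge\frac{c\min\{c,1\}}{4\lambda}\ge\frac{\Delta\min\{\Delta,1\}}{4L\lambda},$$

and $4L\lambda\le\kappa$.

*Condition (R1).* A union bound over all prices would lose a factor $\log n$. We avoid this by first bounding the counts around a fixed center, and then moving the center to $y^*$.

Let $\phi=3J^2/\sigma$. For fixed $y\in\mathbb R^L$, the events $m_i(y)\le u$ are independent, each with probability at most $J^2u/\sigma$. Hence $\mathbb E\exp(N(y,k/n)-\phi k)\le e^{-k}$. For $w\in\mathbb Z^L/n$, define a function $Z_w$ of $p$ by

$$e^{Z_w}=\sum_{g\in\mathbb Z^L}\sum_{k\ge1}\exp\big(N(w+g/n,\,k/n)-\phi k\big)\prod_l(1+|g_l|)^{-2}.$$

Since $\sum_{g\in\mathbb Z}(1+|g|)^{-2}<e$, we have $\mathbb Ee^{Z_w}\le e^L$. Each term is at most the sum, so

$$N(w+g/n,\,k/n)\le Z_w+\phi k+2\sum_l\log(1+|g_l|). \tag{A1}$$

Let $w^*=\lceil ny^*\rceil/n$, rounded coordinatewise, and put

$$\Lambda=2L\phi+2L\log(72eL/\sigma^2)+2\log(3/\delta).$$

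We claim that $\Pr(Z_{w^*}>\Lambda)\le\delta/3$. Fix $p$ and a point $w$ with $Z_w>\Lambda$, and let $x^w$ maximize $\mathcal L(\cdot,w)$. If $w^*=w$, then $x^*$ and $x^w$ differ for at most $N(w,2L/n)\le Z_w+2L\phi\le2Z_w$ customers. Each constraint $l$ with $w_l>0$ binds, so $b_l$ lies within $3Z_w/n$ of $(\mathcal Ax^w)_l$, a number that does not depend on $b$. If $w$ has $k$ positive coordinates, it follows that

$$\Pr(w^*=w\mid p)\le\big(6Z_w/(n\sigma)\big)^k.$$

There are $2^L$ supports. A support of size $k$ carries at most $(3n/\sigma)^k$ possible values of $w^*$, so the powers of $n$ cancel. Using $Z^L\le(2L)^Le^{Z/2}$ for $Z\ge0$, we obtain

$$\Pr(Z_{w^*}>\Lambda)\le2^L\max_w\mathbb E\big[(18Z_w/\sigma^2)^L;\,Z_w>\Lambda\big]\le(72eL/\sigma^2)^Le^{-\Lambda/2}\le\delta/3.$$

Now suppose $Z_{w^*}\le\Lambda$. Given $y$ and $u$, round $n(y-y^*)$ toward zero to obtain $g$. Then $|w^*+g/n-y|\le2L/n$. Applying (A1) with $k=\lceil nu\rceil+4L$ gives

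$$N(y,u)\le\Lambda+\phi(nu+5L)+2L\log(1+n\Delta).$$

This implies (R1), since $\Lambda+5L\phi\le\kappa$. ∎

The rest of the Appendix is deterministic and assumes a regular instance.

### A.2 An Error Bound Independent of the Number of Customers

Say that $z\in X\times Y$ has *residual at most $\rho$* if it is a saddle point for some data $(p+r,\,b+s)$ with $\max_i|r_i|\le\rho$ and $|s|\le\rho$.

**Lemma 1.** *If $z=(x,y)$ has residual at most $\rho$ and $\Delta=|y-y^*|$, then $E(z)\le\kappa^6(1+\Delta)\rho$.*

*Proof.* We first strengthen (R2). If $0<\Delta\le\ell/2$, extend the segment from $y^*$ to $y$ until it has length $\ell/2$. By (R3), it stays in $Y$, and along it each customer has a best action in $B_i$. These actions tie at $y^*$, so $D$ is affine on the segment. Applying (R2) at its far end gives $D(y)-D(y^*)\ge\Delta\ell/(2\kappa)$. For every $y\in Y$ we conclude that

$$D(y)-D(y^*)\ge\frac\Delta\kappa\max\Big\{\min\{\Delta,1\},\frac\ell2\Big\}\ge\frac{\Delta(\Delta+1/n)}{3\kappa^2(1+\Delta)}. \tag{A2}$$

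*The prices.* Put $\gamma=\Delta+\rho$, and let $\mathcal I$ be the set of customers with $m_i(y^*)\le2\gamma$. By (R1), $|\mathcal I|/n\le\kappa(1/n+2\gamma)$. For $i\notin\mathcal I$ we have $x_i=x_i^*$, and this action is also best at prices $y$. For $i\in\mathcal I$, the choice $x_i$ is within $2\rho$ of the best net profit at $y$. Hence $D(y)-\mathcal L(x,y)\le2\rho|\mathcal I|/n$.

Since $y$ minimizes $(b+s-\mathcal Ax)\cdot y$ over $Y$, we also have $\mathcal L(x,y)\le\mathcal L(x,y^*)+\rho\Delta\le D(y^*)+\rho\Delta$. If $\Delta\ge\rho$, these bounds give $D(y)-D(y^*)\le9\kappa\rho(\Delta+1/n)$. By (A2),

$$\Delta\le27\kappa^3(1+\Delta)\rho,$$

and this is trivially true if $\Delta<\rho$. In particular, $\gamma\le28\kappa^3(1+\Delta)\rho$.

*The policy.* If $2\gamma\ge\ell$, then $1/n\le2\kappa\gamma$, and so $\|x-x^*\|_1\le2|\mathcal I|/n\le8\kappa^2\gamma$.

Suppose instead that $2\gamma<\ell$. Let $F$ be the face of $X$ on which each $x_i$ is supported in $B_i$, and let $\mathcal A_C$ consist of the rows in $C$. By (R3), $x\in F$ and $y_l>0$ for $l\in C$. Therefore $\mathcal A_C(x-x^*)=s_C$. The map $\mathcal A_C$ is injective on the span of $F-x^*$. Indeed, $x^*$ is in the relative interior of $F$, so a kernel direction would give a second optimal policy.

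For $d$ supported on $C$, the derivative of $D$ at $y^*$ in direction $d$ is $\max_{x'\in F}d\cdot\mathcal A(x^*-x')$. By (A2), this is at least $|d|/(3\kappa^2n)$. The convex set $\mathcal A_C(F-x^*)$ thus contains the ball of radius $1/(3\kappa^2n)$ around zero. By injectivity, $x-x^*=3\kappa^2n\rho\,(x'-x^*)$ for some $x'\in F$. The policies $x'$ and $x^*$ differ for at most $N(y^*,0)\le\kappa$ customers, so $\|x-x^*\|_1\le6\kappa^3\rho$.

In both cases, $E(z)\le251\kappa^5(1+\Delta)\rho$. ∎

Put $\Gamma=\kappa^8$. We use Lemma 1 in the form $E(z)\le\Gamma\rho$, which is valid whenever $\Delta\le10\kappa$.

### A.3 Stability of Long Steps

Fix step sizes satisfying (3), and define

$$\|z\|_H^2=\frac{\|x\|_2^2}\eta+\frac{|y|^2}\tau,\qquad\|z\|_+^2=\|z\|_H^2+\tau\|x\|_1^2,\qquad Q(z)=\|z\|_H^2-2y\cdot\mathcal Ax.$$

The form $Q$ may be indefinite, but

$$\big|Q(z)-\|z\|_H^2\big|\le2\|z\|_H\sqrt\tau\,\|x\|_1,\qquad|Q(z)|\le2\|z\|_+^2. \tag{A3}$$

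Since $\|x\|_2^2\le n\|x\|_1^2$ and $\max_i|x_i|^2\le n\|x\|_2^2$, we also have

$$\|z-z^*\|_H\le\frac{E(z)}{\sqrt\alpha},\qquad\frac{\max_i|x_i|}\eta+\frac{|y|}\tau\le\sqrt{2/\alpha}\,\|z\|_H. \tag{A4}$$

Let $G(z';z)=\mathcal L(x,y')-\mathcal L(x',y)$. This function is antisymmetric and affine in each argument, and $G(z';z^*)\ge0$. Write $(u_t,v_t)=z^t-z^{t-1}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_2$. For every $z\in X\times Y$, the two projections in (2) give

$$G(z^{t+1};z)\le\frac{\langle u_{t+1},x-x^{t+1}\rangle}\eta+\frac{v_{t+1}\cdot(y-y^{t+1})}\tau-v_{t+1}\cdot\mathcal A(x-x^{t+1})-(y-y^{t+1})\cdot\mathcal Au_{t+1}.$$

The right side is the bilinear form of $Q$ evaluated at $z^{t+1}-z^t$ and $z-z^{t+1}$. So, for any step sizes,

$$2G(z^{t+1};z)\le Q(z^t-z)-Q(z^{t+1}-z)-Q(z^{t+1}-z^t). \tag{A5}$$

Next we count the customers who can move. If $m_i(y^t)>2/\eta$, the entry of $x_i^t+\eta q_i(y^t)$ for the best action exceeds every other entry by more than one. Then $x_i^{t+1}$ is the vertex of that action. Set

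$$\theta=\frac{\sqrt\alpha}{\kappa^9},\qquad a=\kappa\Big(\frac{1+\log(1/\theta)}n+\frac2\eta\Big).$$

Since $\log(1+c)\le\log(1/\theta)+\theta c$ for $c\ge0$, (R1) implies

$$N(y,\,2/\eta+u)/n\le a+\kappa\big(u+\theta|y-y^*|\big). \tag{A6}$$

Moreover, $\log(1/\alpha)\le\log(n/\eta)+\log(1/\tau)$ and $(\eta/n)\log(n/\eta)\le1$. Hence

$$a\eta\tau\le\kappa\tau\big(4+9\log\kappa+\tfrac12\log(1/\tau)\big)\le\kappa^{-2}(4+10.5\log\kappa)\le10^{-4}.$$

**Lemma 2.** *If two policies in $X$ differ for at most $n(a+\beta)$ customers, where $\beta\ge0$, then their difference $w$ satisfies*

$$\tau\|w\|_1^2\le2\cdot10^{-4}\,\|w\|_2^2/\eta+2\tau\beta^2.$$

*Proof.* By Cauchy–Schwarz and $\|w\|_2^2\le\sqrt2\|w\|_1$,

$$\|w\|_1^2\le(a+\beta)\|w\|_2^2\le a\|w\|_2^2+\beta^2+\tfrac12\|w\|_1^2.$$

Rearrange and use $a\eta\tau\le10^{-4}$. ∎

Along a trajectory of (2), define $\Delta_t=|y^t-y^*|$ and

$$R_t=\|z^t-z^*\|_H^2,\quad S_t=\|z^t-z^{t-1}\|_H^2,\quad P_t=S_t+S_{t+1},\quad V_t=Q(z^t-z^*)+\tfrac12S_t.$$

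**Lemma 3.** *Let $z^0\in X\times Y$ satisfy $W:=\|z^0-z^*\|_+^2\le2\kappa^2/\tau$. Then $V_1\le14W$, and for all $t\ge1$:*

*(i) $\frac25(R_t+S_t)\le V_t\le\frac{26}{25}(R_t+S_t)$;*

*(ii) $V_t-V_{t+1}\ge\frac25P_t$ and $Q(z^{t+1}-z^t)\ge-P_t/25$;*

*(iii) $E(z^{t+1})^2\le5\Gamma^2P_t/\alpha$;*

*(iv) $\|z^t-z^*\|_+^2\le36W$.*

*Proof.* *Distance to the optimum.* For $t\ge1$, we have $x_i^t=x_i^*$ whenever $m_i(y^*)>2/\eta+2\Delta_{t-1}$. By (A6) and Lemma 2,

$$\tau\|x^t-x^*\|_1^2\le2\cdot10^{-4}\,\|x^t-x^*\|_2^2/\eta+8\kappa^2\tau\Delta_{t-1}^2. \tag{A7}$$

Since $\Delta_{t-1}^2\le2\tau(R_t+S_t)$, this gives

$$\tau\|x^t-x^*\|_1^2\le(R_t+S_t)/2500. \tag{A8}$$

By (A3), $|Q(z^t-z^*)-R_t|\le(R_t+S_t)/25$, which proves (i).

*The first step.* The point $z^*$ is fixed by (2), and projections are nonexpansive. Thus, for $t\ge0$,

$$\Delta_{t+1}\le\Delta_t+\tau\big(2\|x^{t+1}-x^*\|_1+\|x^t-x^*\|_1\big)\le\Delta_t+1. \tag{A9}$$

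Put $\chi=\|x^1-x^*\|_2^2/\eta$ and $\psi=\tau\|x^1-x^*\|_1^2$. Firm nonexpansiveness of the projection gives

$$\|x^1-x^*\|_2^2\le\langle x^1-x^*,\,x^0-x^*\rangle+\eta\Delta_0\|x^1-x^*\|_1.$$

Applying Young's inequality to both terms yields $\chi\le R_0+\psi$. By (A7), $\psi\le10^{-3}(\chi+R_0)$. So $\chi\le1.01R_0$ and $\sqrt\psi\le0.05\sqrt{R_0}$. Now (A9) gives $\Delta_1/\sqrt\tau\le(\sqrt2+0.1)\sqrt W$. It follows that $R_1\le4W$ and $S_1\le9W$. By (i), $V_1\le14W$.

*Later steps.* We argue by induction. Suppose $V_t\le14W$. Then $R_t\le35W$, so $\Delta_t\le9\kappa$. By (A9), $\Delta_{t+1}\le10\kappa$.

Write $u=u_{t+1}$ and $v=v_{t+1}$. The optimality conditions of the projections show that $z^{t+1}$ is a saddle point for the data $(p+r,\,b+s)$, where

$$r_i=A_i^Tv-u_i/\eta,\qquad s=v/\tau-\mathcal Au.$$

By (A4) and $\tau\le1$, its residual is at most $\rho=\sqrt{2S_{t+1}/\alpha}+\|u\|_1$. Lemma 1 gives $\Delta_{t+1}\le E(z^{t+1})\le\Gamma\rho$, and so $\kappa\theta\Delta_{t+1}\le\sqrt\alpha\,\rho$.

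If $m_i(y^{t+1})>2/\eta+2|v_t|+2|v_{t+1}|$, then customer $i$ has the same best action at $y^{t-1}$ and $y^t$, with margin above $2/\eta$ at both. In that case $u_i=0$. By (A6), Lemma 2 applies to $u$ with $\beta=2\kappa|v_t|+2\kappa|v_{t+1}|+\sqrt\alpha\,\rho$. Using $\rho^2\le4S_{t+1}/\alpha+2\|u\|_1^2$, we get

$$\tau\|u\|_1^2\le\big(2\cdot10^{-4}+24\kappa^2\tau^2+24\tau\big)P_t+12\alpha\tau\|u\|_1^2.$$

Since $\alpha\le\tau\le\kappa^{-3}$, this implies $\tau\|u\|_1^2\le P_t/2500$. Therefore $\rho^2\le5P_t/\alpha$, which proves (iii).

By (A3), $Q(z^{t+1}-z^t)\ge S_{t+1}-P_t/25$. Substituting this into (A5) with $z=z^*$ gives

$$V_t-V_{t+1}\ge\big(\tfrac12-\tfrac1{25}\big)P_t.$$

This proves (ii) and continues the induction. Finally, (iv) follows from $R_t+S_t\le35W$ and (A8). ∎

### A.4 Proofs of Theorems 1 and 2

We work on the event of Theorem 4. If $y^0=0$, then $W\le4+\kappa^2/\tau\le2\kappa^2/\tau$, so Lemma 3 applies.

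*Proof of Theorem 1.* By (A4) and Lemma 3(iii), $R_{t+1}+S_{t+1}\le6\Gamma^2P_t/\alpha^2$. Parts (i) and (ii) then give

$$V_{t+1}\le16\Gamma^2\alpha^{-2}(V_t-V_{t+1}),$$

so $V_{t+1}\le V_t\exp(-\alpha^2/(32\Gamma^2))$. For $t\ge2$, parts (ii) and (iii) yield

$$E(z^t)^2\le\frac{25\Gamma^2V_{t-1}}{2\alpha}\le\frac{350\kappa^{18}}{\alpha^2}\exp\Big(-\frac{(t-2)\alpha^2}{32\kappa^{16}}\Big).$$

This implies the stated bound. For $t\le1$, the bound follows from $E(z^t)\le\kappa+3$. ∎

*Proof of Theorem 2.* Consider an outer iteration that starts at $z^0$ with $W\le2\kappa^2/\tau$ and ends at the average $\bar z$. By Lemma 3, $\sum_{t\ge1}P_t\le35W$. By convexity and part (iii),

$$E(\bar z)^2\le\frac{175\Gamma^2W}{\alpha T_0}\le\frac W4. \tag{A10}$$

We next bound $d=\|\bar z-z^*\|_H$. Part (iv) gives $d^2\le36W$. Let $\lambda=3\Gamma/\alpha$, and let $\tilde z$ be the saddle point over $X\times Y$ of

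$$\mathcal L(x,y)-\frac{\|x-\bar x\|_2^2}{2\lambda\eta}+\frac{|y-\bar y|^2}{2\lambda\tau}.$$

Its optimality conditions state that $\lambda G(\tilde z;z)\le\langle\tilde z-\bar z,\,z-\tilde z\rangle_H$ for all $z\in X\times Y$. Taking $z=z^*$ and $z=\bar z$ gives

$$\|\tilde z-\bar z\|_H^2+\|\tilde z-z^*\|_H^2\le d^2,\qquad G(\bar z;\tilde z)\ge\|\tilde z-\bar z\|_H^2/\lambda.$$

In particular, $|\tilde y-y^*|\le\sqrt\tau\,d\le9\kappa$. The point $\tilde z$ is a saddle point for the data perturbed by $r_i=(\bar x_i-\tilde x_i)/(\lambda\eta)$ and $s=(\tilde y-\bar y)/(\lambda\tau)$. By (A4), its residual is at most $\sqrt{2/\alpha}\,d/\lambda$. Lemma 1 gives $E(\tilde z)\le\sqrt\alpha\,d/2$, so $\|\tilde z-z^*\|_H\le d/2$. Hence $\|\tilde z-\bar z\|_H\ge d/2$, and

$$G(\bar z;\tilde z)\ge\frac{\alpha d^2}{12\Gamma}.$$

The same estimates give $\|\tilde z-z^*\|_+^2\le16W$. Together with part (iv) and (A3), this shows that $|Q(z^t-\tilde z)|\le200W$ for all $t\ge1$. Sum (A5) with $z=\tilde z$ over $t=1,\dots,T_0$, and use part (ii):

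$$2T_0\,G(\bar z;\tilde z)\le400W+\tfrac1{25}\textstyle\sum_tP_t\le402W.$$

Therefore $d^2\le2412\,\Gamma W/(\alpha T_0)\le W/4$. Combining this with (A10),

$$\|\bar z-z^*\|_+^2\le d^2+\tau E(\bar z)^2\le W/2.$$

Each outer iteration thus halves $W$, and Lemma 3 applies to the next one. The $k$-th outer iteration starts with $W\le2^{2-k}\kappa^2/\tau$. By (A10), it ends with error at most $\kappa\tau^{-1/2}2^{-k/2}$. The iteration count follows from $1/\alpha\le n/\eta+1/\tau$. ∎
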